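# Pooling the reports can hurt: a tight √k gap for the generalized iterative Bayesian update

Claude

*Autonomous unpublished manuscript*

**Abstract.** When users choose their own local privacy mechanisms, the collector can estimate the original distribution separately for each mechanism, or pool all reports in one likelihood. The generalized iterative Bayesian update (GIBU) pools them, and ElSalamouny and Palamidessi found it the most accurate of five methods in their experiments. We determine how far it can be improved when it is run to convergence and judged by worst-case expected error. On an alphabet of size $k$, no estimator improves on it by more than a factor $O(\sqrt k)$, and simply not pooling can gain this whole factor. For large $k$, every norm and every $\epsilon\le1$, we construct two invertible $\epsilon$-locally private mechanisms. With $n\ge k^8/\epsilon^2$ users for each, the other four methods are optimal up to constants, and so is GIBU on either half of the users. On both halves together, its error is larger by a factor of order $\sqrt k$. For any fixed number of mechanisms, the unions of two or more groups on which GIBU fails can be prescribed arbitrarily. A polynomial gap also occurs in earth mover's distance for a particular mixture of $k$-RR and geometric mechanisms.

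## 1. Introduction

In the local privacy model, users randomize their data before releasing them, and a collector reconstructs the distribution of the original data. When everyone applies the same mechanism, two standard methods are matrix inversion (INV) [3] and the iterative Bayesian update (IBU) [2], which computes a maximum likelihood estimate (MLE).

ElSalamouny and Palamidessi [1] let every user choose a mechanism. They compare averaging separate estimates, estimating from the average mechanism, and computing the joint MLE by GIBU [4]. GIBU performs best in their experiments, and they attribute the weakness of separate estimates to the splitting of the data. Later work studies the consistency of IBU [5] and the MLE under $k$-RR [6], in both cases for one mechanism. We ask how much better than GIBU an estimator can be, and whether pooling is at least safe when every group already gives a good estimate.

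It is known that constraints can bias an MLE. This was observed in order-restricted inference [7] and in locally private frequency estimation [8], and constrained least squares need not be minimax [9]. Additional data can also hurt under a misspecified joint model [10], or along the learning curve of empirical risk minimization [11]. Such curves can even be designed as functions of the number of features [12]. Our main example is of a different kind. The model is correct and identifiable, and the MLE of every group has optimal worst-case error up to a constant. Pooling alone causes a loss of the largest possible order, which persists as the number of users grows. We know of no earlier example with these properties. Table 1 summarizes two cases.

**Table 1.** Worst-case error divided by the diameter. A dash means that no claim is made.

| Mixture | [INV]$_R$ | [IBU]$_R$ | [INV]$_M$ | [IBU]$_M$ | GIBU |
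|---|---|---|---|---|---|
| Two mechanisms of Theorem 2, $n=\lceil k^8/\epsilon^2\rceil$ | $\Theta(k^{-1/2})$ | $\Theta(k^{-1/2})$ | $\Theta(k^{-1/2})$ | $\Theta(k^{-1/2})$ | $\Theta(1)$ |
| $k$-RR + geometric of Theorem 3(ii) | – | $\tilde O(k^{-1/5})$ | – | $\tilde O(k^{-1/5})$ | $\Theta(1)$ |

### 1.1 Contributions

- For every mixture of finite mechanisms and every norm, the worst-case error of GIBU is at most $C\sqrt k$ times that of the best estimator (Theorem 1).
- Our main result attains this factor by pooling alone. Fix $r$ groups and any family of sets of at least two groups. For large $k$ and $n\ge k^8/\epsilon^2$ users per group, we construct mechanisms under which GIBU loses order $\sqrt k$ on exactly these sets. The other four methods stay optimal up to constants depending on $r$ (Theorem 2).
- For suitable parameters and large $k$, adding honest $k$-RR users to geometric users raises the earth mover's error of GIBU to a constant fraction of the diameter. This can happen while both other versions of IBU remain accurate (Theorem 3).

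The proofs are in the appendices.

## 2. Preliminaries

### 2.1 Mechanisms

Let $\mathcal X$ be an alphabet of $k\ge2$ secrets, $\Delta$ the set of distributions on it, and $e_x$ the point mass at $x$. A mechanism is a finite stochastic matrix $A$ with rows indexed by $\mathcal X$. It is $\epsilon$-locally private if $A_{xz}\le e^\epsilon A_{x'z}$ for all $x,x',z$.

The $k$-RR mechanism has diagonal entries $e^\epsilon/(k-1+e^\epsilon)$ and other entries $1/(k-1+e^\epsilon)$. On the linear alphabet $\{0,\dots,k-1\}$, the truncated geometric mechanism with parameter $\lambda$ is
$$G_{xz}=\pi_z e^{-\lambda|x-z|},\qquad \pi_0=\pi_{k-1}=\frac1{1+e^{-\lambda}},\qquad \pi_z=\frac{1-e^{-\lambda}}{1+e^{-\lambda}}\ \text{ otherwise}.\tag{1}$$

### 2.2 Estimation error

Errors are measured in a norm $\|\cdot\|$ on zero-sum vectors. Examples are total variation, $\ell_2$, and the earth mover's distance (EMD) of any metric on $\mathcal X$. The diameter is $D=\max_{x,y}\|e_x-e_y\|$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm, so $\|v\|\le D|v|_1$. The letters $c,C$ denote positive constants that may change from line to line.

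## 3. Local privacy model

The secrets are drawn independently from an unknown $\theta\in\Delta$. Each user independently applies a mechanism that is fixed in advance and known to the collector. Suppose that $n^A$ users apply $A$, and that their reports have empirical distribution $q^A$. The methods of [1] are as follows.

- INV computes $q^AA^{-1}$. It then projects this vector onto $\Delta$, or clips its negative entries and normalizes. Our results hold for both choices.
- IBU maximizes $\sum_z q^A_z\log(\phi A)_z$ over $\phi\in\Delta$.
- [INV]$_R$ and [IBU]$_R$ *combine results*: they average the separate estimates with weights proportional to $n^A$.
- [INV]$_M$ and [IBU]$_M$ *combine mechanisms*: they apply INV or IBU to the average mechanism and the overall empirical distribution.
- GIBU maximizes $\sum_A n^A\sum_z q^A_z\log(\phi A)_z$ over $\phi\in\Delta$.

Thus IBU and GIBU denote exact maximizers, with ties broken arbitrarily. The risk of an estimator and the minimax risk are
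$$R(\hat\theta)=\sup_{\theta\in\Delta}\mathbf E_\theta\|\hat\theta-\theta\|,\qquad R^*=\inf_{\hat\theta}R(\hat\theta).$$

## 4. Performance of GIBU relative to the best estimator

We first limit the possible improvement.

**Theorem 1.** *There is an absolute constant $C$ such that, for every number of users, every choice of their mechanisms and every norm,*
$$R(\mathrm{GIBU})\le C\sqrt k\,R^*.$$

In particular, discarding users can reduce the risk of GIBU by at most this factor. The proof combines a two-point bound, in the manner of Donoho and Liu [16], with a Hellinger bound for the MLE. For identically distributed data, the same Hellinger rate was shown to be achievable in [15] through local entropy. We give a direct argument that covers the MLE and unequal mechanisms.

## 5. Performance of GIBU relative to combining results and mechanisms

### 5.1 Arbitrary patterns of failure

**Theorem 2.** *For every $r\ge2$ there are $c,C,k_0>0$ with the following property. Let $\mathcal B$ be any family of subsets of $[r]$, each of size at least two. Let $k\ge k_0$ and $0<\epsilon\le1$, and fix a norm. Then there are $\epsilon$-locally private $k\times k$ mechanisms $A^1,\dots,A^r$, which are invertible and have invertible averages, such that the following holds.*

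*Let each mechanism be applied by $n\ge k^8/\epsilon^2$ users, and put*
$$U=\frac{D\,k^{7/2}}{\epsilon\sqrt n}.$$
*For every nonempty $I\subseteq[r]$, given the reports of the groups in $I$:*

1. *$R^*\ge cU$, and [INV]$_R$, [IBU]$_R$, [INV]$_M$, [IBU]$_M$ all have risk at most $CU$;*
2. *if $I\notin\mathcal B$, then $R(\mathrm{GIBU})\le CU$;*
3. *if $I\in\mathcal B$, then $R(\mathrm{GIBU})\ge c\sqrt k\,U$.*

Taking $r=2$ and $\mathcal B=\{\{1,2\}\}$ gives the first row of Table 1, and shows that Theorem 1 is tight for every norm. The mechanisms do not depend on $n$. In the stated range, GIBU therefore needs order $k$ times as many users as the other methods to reach the same error.

With $\mathcal B=\{[r]\}$, GIBU fails on the whole population, and removing any one group repairs it. If $\mathcal B$ consists of the nonempty sets of even size, its risk alternately rises and falls by order $\sqrt k$ as the groups join.

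### 5.2 Construction of the mechanisms

Choose $a,b\in\mathcal X$ with $\|e_a-e_b\|=D$, and put $m=\lfloor (k-2)/(r2^{r+1})\rfloor$. Among the other symbols, reserve disjoint *blocks* $(B,j)$ for $B\in\mathcal B$ and $j\in[m]$. Block $(B,j)$ has one *target* $t=t(B,j)$ and *masks* $u_l^+,u_l^-$ for $0\le l\le |B|-2$.

For $v\in\mathbb R^{\mathcal X}$, the *share* of group $g\in[r]$ in this block is
$$\alpha^g_{Bj}(v)=g^{|B|-1}v_t+\sum_{l=0}^{|B|-2}g^l\,\big(v_{u_l^+}-v_{u_l^-}\big).$$
This is Shamir's secret sharing [13] over the reals, with a separate scheme for each set as in [14]. Also put
$$S_B(v)=\frac1{\sqrt m}\sum_{j=1}^m v_{t(B,j)},\qquad T(v)=\frac{v_b}{k^2}+\sum_{B\in\mathcal B}S_B(v).$$
Let $\omega_B^g=1$ if $g\in B$, and $\omega^g_B=\sqrt m$ otherwise. Define a linear map $F^g$, with coordinates indexed by $x\ne a$, by
$$F^g(v)_x=\begin{cases}\alpha^g_{Bj}(v)&\text{if $x$ is the mask $u_0^+$ of block $(B,j)$},\\ \omega_B^g\,S_B(v)&\text{if }x=t(B,m),\\ T(v)&\text{if }x=b,\\ v_x/k&\text{otherwise.}\end{cases}$$
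We refer to the first three kinds of coordinates as $Bj$, $B$ and $b$, and call the others *weak*.

Let $H$ be a $(k-1)\times k$ matrix whose rows form an orthonormal basis of the zero-sum vectors. The mechanisms are
$$A^g_{xz}=\frac{1+\kappa\,(F^g(e_x)H)_z}{k},\qquad \kappa=\frac{\epsilon}{12\,r^rk}.\tag{2}$$

To see the idea, take two groups. Estimating $\theta_b$ requires subtracting $S_B$ from $T$. One group alone can fit the noise in its shares with the masks, which leaves $S_B$ undisturbed. Two groups together measure each target, as the difference of their shares. If the targets have no mass, the MLE fits the positive noise in these measurements but cannot fit the negative noise. The $m$ errors then add up to order $m$ instead of $\sqrt m$.

## 6. Mixed geometric and k-RR mechanisms

The mechanisms (2) were designed for the purpose. Pooling can also hurt under the two standard mechanisms that are mixed in [1].

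**Theorem 3.** *Consider the linear alphabet with unit spacing and the EMD. Let $\lfloor k/8\rfloor$ users apply $k$-RR with $\epsilon=\ln(k+1)$, and let $n_G$ users apply the geometric mechanism with parameter $\lambda$. For large $k$, the following hold with absolute constants.*

*(i) If $\lambda=1$ and $n_G=\lfloor k/8\rfloor$, then IBU on the geometric users alone has risk at most $C\sqrt k$, whereas $R(\mathrm{GIBU})\ge ck$.*

*(ii) If $\lambda=k^{-2}$ and $n_G=\lceil10^{-4}k^4\rceil$, then [IBU]$_R$ and [IBU]$_M$ have risk at most $Ck^{4/5}(\log k)^{1/4}$, whereas $R(\mathrm{GIBU})\ge ck$.*

Part (i) attains the factor $\sqrt k$ with fewer than $k$ users. In part (ii), the $k$-RR users form only an $O(k^{-3})$ fraction of the population. Unlike Theorem 2, this theorem does not assert that IBU is accurate on each group separately.

## 7. Conclusion

The largest possible improvement on the worst-case error of GIBU is of order $\sqrt k$, and each of its four competitors can achieve it. Accuracy on the separate groups does not carry over to their union.

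These results do not contradict the experiments of [1], which concern particular distributions and parameters. Our lower bounds use distributions with many zero entries, and they do not cover iterations that are stopped early.

## Appendix A. Proof of Theorem 1

Here $A^i$ is the mechanism of user $i$. Put
$$h^2(\phi,\psi)=\sum_i\sum_z\Big(\sqrt{(\phi A^i)_z}-\sqrt{(\psi A^i)_z}\Big)^2.$$
Then $h$ is a pseudometric and $h^2$ is jointly convex. Theorem 1 follows at once from the next two lemmas.

**Lemma 1.** *For all $\phi,\theta\in\Delta$, we have $\|\phi-\theta\|\le14\,(1+h(\phi,\theta))\,R^*$.*

*Proof.* Let $h=h(\phi,\theta)$ and $\tau=1/(2+2h)$. Both $\psi=(\phi+\theta)/2$ and $\psi'=\psi+\tau(\phi-\theta)$ lie in $\Delta$. Since $2(p-p')^2/(p+p')\le4(\sqrt p-\sqrt{p'})^2$,
$$\sum_i\chi^2(\psi'A^i\,\|\,\psi A^i)\le4\tau^2h^2\le1.$$
The two laws of the reports thus have Kullback–Leibler divergence at most $1$, and total variation distance at most $1/\sqrt2$ by Pinsker's inequality. Le Cam's two-point bound gives
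$$R^*\ge\tfrac12(1-1/\sqrt2)\,\|\psi'-\psi\|\ge\tau\|\phi-\theta\|/7.\qquad\square$$

**Lemma 2.** *The output $\phi$ of GIBU satisfies $\mathbf E_\theta\,h(\phi,\theta)\le C\sqrt k$.*

*Proof.* Let $L(\psi)$ be the log-likelihood ratio of $\psi$ to $\theta$, which is concave. As usual for convex models [17], we work in $\Delta'=(\theta+\Delta)/2$. For fixed $\psi\in\Delta'$,
$$\mathbf E\,e^{L(\psi)/2}\le e^{-h^2(\psi,\theta)/2},\qquad \mathbf E\,e^{-L(\psi)}\le e^{6h^2(\psi,\theta)}.\tag{3}$$
Indeed, let $p=\theta A^i$ and $p'=\psi A^i\ge p/2$. User $i$ contributes the factor $1-\frac12\sum(\sqrt p-\sqrt{p'})^2$ to the first expectation. The factor in the second is $1+\sum(p-p')^2/p'\le1+6\sum(\sqrt p-\sqrt{p'})^2$.

Fix $u>0$. Let $\mu$ be the uniform distribution on the $(k-1)$-dimensional convex body $\Omega=\{\psi\in\Delta':h(\psi,\theta)\le u\}$, and put
$$X=\int e^{-L}\,d\mu,\qquad Y=\int e^{L/2}\,\mathbf 1\{h(\cdot,\theta)\ge3u/4\}\,d\mu.$$
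By (3), $\mathbf EX\le e^{6u^2}$ and $\mathbf EY\le e^{-9u^2/32}$.

Suppose that $h(\phi,\theta)\ge4u$. The inequality $|\sqrt p-\sqrt{p'}|\le4|\sqrt p-\sqrt{(p+p')/2}|$ gives $h((\phi+\theta)/2,\theta)\ge u$. So the segment from $\theta$ to $\phi$ contains a point $\phi_0\in\Delta'$ with $h(\phi_0,\theta)=u$, and $L(\phi_0)\ge0$ by concavity.

Let $\tau=1/64$. For $\psi\in\Omega$, the point $\psi_\tau=(1-\tau)\phi_0+\tau\psi$ lies in $\Omega$ and satisfies $L(\psi_\tau)\ge\tau L(\psi)$. Also $h(\psi_\tau,\phi_0)\le2u\sqrt\tau=u/4$, so $h(\psi_\tau,\theta)\ge3u/4$. A change of variables and Jensen's inequality give
$$Y\ge\tau^{k-1}\int e^{\tau L/2}\,d\mu\ge\tau^kX^{-\tau/2}.$$
Hence either $X>e^{8u^2}$ or $Y\ge64^{-k}e^{-u^2/16}$. By Markov's inequality,
$$\mathbf P\big(h(\phi,\theta)\ge4u\big)\le e^{-2u^2}+64^ke^{-7u^2/32}.$$
Integrating this bound over $u\ge C\sqrt k$ proves the lemma. $\square$

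## Appendix B. Mechanisms with nearly equal rows

Consider one or more matrices $M^g$ and positive weights $\pi_z$ with
$$|M^g_{xz}/\pi_z-1|\le\rho\le1/6.$$
Let $q^g$ be the empirical distribution of the reports of at least $n$ users whose mechanisms average to $M^g$. Different $g$ refer to disjoint sets of users. Define
$$\Lambda w=\Big(\sqrt{n/\pi_z}\,(wM^g)_z\Big)_{g,z},\qquad \xi=\Big(\sqrt{n/\pi_z}\,(q^g-\theta M^g)_z\Big)_{g,z}.$$
The vector $\xi$ has mean zero. By independence, for every fixed vector $f$,
$$\mathbf E\langle\xi,f\rangle^2\le\sum_{g,z}f_{gz}^2\,(\theta M^g)_z/\pi_z\le2|f|^2.\tag{4}$$
A zero-sum vector $w$ is *feasible* at $\phi$ if it is negative only where $\phi$ is positive.

**Lemma 3.** *Let $\phi$ maximize $\sum_{g,z}q^g_z\log(\phi M^g)_z$ over $\Delta$, and let $v=\phi-\theta$. Then $|\xi-\Lambda v|\le2|\xi|$ and $|\Lambda v|\le3|\xi|$. For every feasible $w$,*
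$$\langle\xi-\Lambda v,\Lambda w\rangle\le4\rho\,|\xi|\,|\Lambda w|.\tag{5}$$

*Proof.* The derivative in direction $w$ is nonpositive, and $\sum_z(wM^g)_z=0$. Therefore
$$\sum_{g,z}\frac{(q^g-\phi M^g)_z\,(wM^g)_z}{(\phi M^g)_z}\le0.$$
Put $y=\xi-\Lambda v$. Since $|\pi_z/(\phi M^g)_z-1|\le2\rho$, Cauchy–Schwarz gives $\langle y,\Lambda w\rangle\le2\rho|y||\Lambda w|$. The direction $w=-v$ is feasible and has $\Lambda w=y-\xi$. It yields $|y|\le|\xi|+2\rho(|y|+|\xi|)$, so $|y|\le2|\xi|$. The other claims follow. $\square$

## Appendix C. Proof of Theorem 2

Constants here depend only on $r$, and $k$ is large, so $m\asymp k$.

### C.1 Basic properties

The vector $F^g(e_x)$ has at most four nonzero coordinates, each at most $r^r$ in absolute value. Thus (2) is stochastic, and $|kA^g_{xz}-1|\le\rho:=\epsilon/(6k)$. It is $\epsilon$-locally private because $(1+\rho)/(1-\rho)\le e^\epsilon$. An average of the $A^g$ has the form (2) with the corresponding average of the $F^g$.

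Write $|v|_\circ=\sum_{x\ne a,b}|v_x|$. If $F$ is any $F^g$ or an average of them, then
$$|v|_\circ\le Ck^{3/2}|F(v)|.\tag{6}$$
Indeed, the symbols with weak coordinates contribute at most $k^{3/2}|F(v)|$. Each $|v_{t(B,m)}|$ is at most this quantity plus $\sqrt m\,|F(v)|$. Each $|v_{u_0^+}|$ is at most the absolute value of its share plus $C$ times the $\ell_1$ norm of $v$ on the rest of its block. Summing gives (6).

If $vA=0$ for the corresponding matrix $A$, then $v$ has zero sum and $F(v)=0$. By (6) and $T(v)=0$, this forces $v=0$. So all these matrices are invertible.

We use Appendix B with $\pi_z=1/k$, either for the matrices $A^g$, $g\in I$, or for their average alone. Sums over $g$ refer to the matrices in use. Expressing zero-sum vectors in the orthonormal basis $H$, we have for zero-sum $v$
$$\Lambda v=\gamma\,(F^g(v))_g,\qquad \gamma=\kappa\sqrt{n/k}.$$
Put $\Gamma=\gamma/k^2$. Then $D/\Gamma=12r^rU$, and $\Gamma\ge c\sqrt k$ by the assumption on $n$. In the same coordinates, define
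$$N=\frac{|\xi|}{\sqrt k}+\sum_g\Big(|\xi^g_b|+\sum_{B\in\mathcal B}|\xi^g_B|\Big).$$
By (4), $\mathbf EN\le C$. By (6), whenever $|\Lambda v|\le3|\xi|$,
$$\Gamma|v|_\circ\le CN.\tag{7}$$

For the minimax bound, apply Lemma 1 to $e_a$ and $e_a+v$ with $v=(e_b-e_a)/\Gamma$. Here $h^2\le2|\Lambda v|^2\le2r$, so $R^*\ge cU$.

### C.2 The inversion methods

Before post-processing, the error $v$ of INV satisfies $\Lambda v=\xi$. Hence $\Gamma v_b=\xi_b-\sum_B\xi_B/\omega_B$, where every $\omega_B\ge1$. With (7) and $|v_a|\le|v_b|+|v|_\circ$, this gives $\Gamma|v|_1\le CN$.

Let $\psi=\theta+v$ be the raw estimate. Its total negative mass $\nu$ is at most $|v|_1$. Both post-processing rules return a distribution that is coordinatewise at most $\psi^+$, since the projection has the form $(\psi-\tau)^+$ with $\tau\ge0$. They therefore move $\psi$ by at most $2\nu$ in $\ell_1$.

Thus INV has risk at most $CU$, both on one group and on an average mechanism. The bound for [INV]$_R$ follows from convexity of the norm.

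### C.3 The likelihood methods that succeed

Let $\phi$ be the output of [IBU]$_M$ for any $I$, or of GIBU for $I\notin\mathcal B$. Put $v=\phi-\theta$. We show that $\Gamma|v_b|\le CN$. With (7), this bounds the risk by $CU$. Since $\mathcal B$ contains no singleton, the bound for [IBU]$_R$ then follows by convexity.

By (7), we may assume $|v_b|>|v|_\circ$. Let $s$ be the sign of $v_b$. Put $o=b$ if $s=1$, and $o=a$ otherwise. Then $v_o>0$, so $\phi_o>0$ and $w_0=s(e_a-e_b)$ is feasible. This direction changes only the coordinates $b$, so (5) gives
$$s\gamma T(v)\le CN.\tag{8}$$
Since $\Gamma|v_b|=s\gamma T(v)-\sum_Bs\gamma S_B(v)$, it remains to prove, for each $B\in\mathcal B$, that
$$-s\gamma S_B(v)\le CN.\tag{9}$$

*Case $I\not\subseteq B$.* One of the maps in use has $\omega_B\ge\sqrt m/r$. Thus $\gamma|S_B(v)|\le r|\Lambda v|/\sqrt m\le CN$.

*Case $I\subseteq B$.* All maps in use have $\omega_B=1$. We may assume $-sS_B(v)>0$. If $s=1$, choose any block $(B,j)$. If $s=-1$, then $S_B(v)>0$, and we choose a block with $\phi_{t(B,j)}>0$. Build a direction $w$ in three steps.

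1. Change the mass of the target by $s$.
2. Add total mass at most $C$ to the masks, so that the shares in use do not change. For GIBU this is possible because $|I|\le|B|-1$: some polynomial of degree at most $|B|-2$ equals $-sg^{|B|-1}$ on $I$. Its positive coefficients go to the masks $u_l^+$, and the absolute values of its negative coefficients go to the masks $u_l^-$. For [IBU]$_M$ there is only one share, and $u_0^\pm$ suffice.
3. Balance the total mass at $o$. Now $T(w)=s/\sqrt m+O(k^{-2})$ has sign $s$. Add a positive multiple of $w_0$ to make $T(w)=0$.

Only symbols where $\phi$ is positive lose mass, so $w$ is feasible. Each $F^g(w)$ equals $s/\sqrt m$ at coordinate $B$, has weak part of norm $O(1/k)$, and vanishes elsewhere. Lemma 3 gives
$$\frac s{\sqrt m}\sum_g\big(\xi^g_B-\gamma S_B(v)\big)\le\frac{C|\xi|}k,$$
which implies (9). This completes parts 1 and 2.

### C.4 The failure of GIBU

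Let $I=B\in\mathcal B$. Take any $\theta$ with $\theta_b\ge1/2$ and no mass on the targets. Let $\phi$ be the output of GIBU and $v=\phi-\theta$. Then $v$ is nonnegative on every target.

Suppose first that $\phi_b>0$. Then $w_0=e_a-e_b$ is feasible, and (8) holds with $s=1$. Since every $S_{B'}(v)$ is nonnegative,
$$-\Gamma v_b\ge\gamma S_B(v)-CN.\tag{10}$$

Let $p$ be the monic polynomial of degree $|B|-1$ with $\sum_{g\in B}p(g)g^l=0$ for $0\le l\le|B|-2$. Put $P=\sum_{g\in B}p(g)^2$, which lies between two positive constants. Then
$$\sum_{g\in B}p(g)\,\alpha^g_{Bj}(v)=P\,v_{t(B,j)}.$$
Define $\zeta_j=\sum_{g\in B}p(g)\,\xi^g_{Bj}$ and $J=\{j:\zeta_j>0\}$.

Build $w$ as follows. In every block $(B,j)$ with $j\in J$, add unit mass to the target, and add mass to the masks so that the share of group $g$ is $p(g)$. Take all this mass from $b$. Now $T(w)=|J|(m^{-1/2}-O(k^{-2}))\ge0$, and we cancel it with a nonnegative multiple of $w_0$.

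The resulting direction is feasible. The vector $F^g(w)$ equals $p(g)$ at the coordinates $Bj$ with $j\in J$, and $|J|/\sqrt m$ at coordinate $B$. Its weak part has norm $O(\sqrt m/k)$, and its other coordinates vanish. Lemma 3 gives
$$\sum_{j\in J}\big(\zeta_j-\gamma Pv_{t(B,j)}\big)+\frac{|J|}{\sqrt m}\sum_{g\in B}\big(\xi^g_B-\gamma S_B(v)\big)\le\frac{C\sqrt m\,|\xi|}k.$$
We have $\sum_{j\in J}v_{t(B,j)}\le\sqrt m\,S_B(v)$ and $|J|\le m$. Therefore
$$Y:=\frac1{\sqrt m}\sum_{j=1}^m\min(\zeta_j^+,1)\le C\big(\gamma S_B(v)+N\big).$$
With (10), this gives $\Gamma|v_b|\ge cY-CN$. The same bound holds if $\phi_b=0$, because then $\Gamma|v_b|\ge\Gamma/2\ge c\sqrt k\ge cY$.

Since $v=\sum_{x\ne a}v_x(e_x-e_a)$, we have $\|v\|\ge D(|v_b|-|v|_\circ)$. Using (7),
$$\mathbf E\|v\|\ge\frac D\Gamma\,(c\,\mathbf EY-C).\tag{11}$$

It remains to bound $\mathbf EY$. Coordinate $x$ of $\xi^g$ is a sum of $n$ independent centered copies of $\sqrt{k/n}\,H_{xZ}$, where $Z\sim\theta A^g$. For uniform $Z$, the variance of $H_{xZ}$ is $1/k$. Since $\theta A^g\ge(1-\rho)/k$ coordinatewise, the coordinate has variance at least $1-\rho$.

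The groups are independent. So $\zeta_j$ has variance at least $c$ and is a sum of independent centered terms bounded by $C\sqrt{k/n}$. The Berry–Esseen theorem gives $\mathbf P(\zeta_j\ge c)\ge1/4$ for large $k$. Hence $\mathbf EY\ge c\sqrt k$, and (11) proves part 3. $\square$

## Appendix D. Proof of Theorem 3

The $k$-RR matrix is $K_{xz}=(1+k\mathbf 1\{x=z\})/(2k)$. We call $0$ and $k-1$ the ends of the alphabet, and the other points its interior.

### D.1 The lower bounds

Let $\theta=e_{x_0}$ with $x_0=\lfloor k/2\rfloor$, and let $\phi$ be the output of GIBU. Let $Q$ be the set of symbols in $[x_0+k/8,\,x_0+k/4]$ that some $k$-RR user reports. Every symbol is reported with probability at least $1/20$, so $\mathbf E|Q|\ge ck$.

We claim that there is an event $\mathcal E$ of probability at least $1/2$, determined by the geometric reports, with the following property. For all $\phi,\psi\in\Delta$ with equal means, the geometric log-likelihood has derivative at least $-k/8$ at $\phi$ in direction $w=\psi-\phi$.

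In case (i) this always holds, because each user contributes at least $-1$. In case (ii), let $q$ be the empirical distribution of the geometric reports. The derivative is
$$n_G\sum_z(q-\phi G)_z\,\frac{(wG)_z}{(\phi G)_z}.$$
Since $\lambda|x-z|\le1/k$, we have $(\phi G)_z\ge\pi_z/2$, and both $|(wG)_z|$ and $|(\theta G-\phi G)_z|$ are at most $\pi_z/k$. At the ends, $|x-z|$ is affine in $x$, so equality of the means gives $|(wG)_z|\le\pi_z/k^2$. In the interior, $\pi_z\le k^{-2}$. The derivative is thus bounded in absolute value by
$$W=\frac{6n_G}{k^3}+\frac{2n_G}k\sum_{\text{interior}}|(q-\theta G)_z|+\frac{2n_G}{k^2}\sum_{\text{ends}}|(q-\theta G)_z|.$$
As $\mathbf E|(q-\theta G)_z|\le\sqrt{\pi_z/n_G}$, we get $\mathbf EW\le6n_G/k^3+3\sqrt{n_G}/k\le k/16$. So $\mathcal E=\{W\le k/8\}$ proves the claim.

We now show that $\|\phi-\theta\|\ge|Q|/8$ on $\mathcal E$. This is clear if the mean of $\phi$ differs from $x_0$ by more than $k/16$. Otherwise, for each $x\in Q$ there is $\psi\in\Delta$ with the same mean as $\phi$ and $\psi_x\ge1/2$.

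In direction $\psi-\phi$, every $k$-RR user contributes at least $-1$ to the derivative. One who reports $x$ contributes at least $(k/2)/(1+k\phi_x)-1$. Optimality of $\phi$ gives
$$\frac{k/2}{1+k\phi_x}\le\frac k8+\frac k8,$$
so $\phi_x\ge1/k$. Each $x\in Q$ is at distance at least $k/8$ from $x_0$, which gives the stated bound. Since $Q$ and $\mathcal E$ are independent, $\mathbf E\|\phi-\theta\|\ge\mathbf E|Q|/16\ge ck$.

### D.2 The upper bound in case (i)

We use the coupling that relates maximum likelihood to transport [18]. Let $\phi$ be the output of IBU on the geometric reports, whose empirical distribution is $q$. Put $d(z)=\sum_x\phi_xe^{-|x-z|}$. Comparing $\phi$ with the uniform distribution gives $\sum_zq_z\log d(z)\ge-\log k$.

The optimality conditions say that $q_z\phi_xe^{-|x-z|}/d(z)$ is a coupling of $\phi$ and $q$. Given $z$, the mean of $e^{|x-z|}$ under this coupling is $1/d(z)$. Jensen's inequality yields $\|\phi-q\|\le\log k$.

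Each report is at expected distance at most $1$ from its secret. The empirical distribution of the secrets is at expected EMD at most $k/(2\sqrt{n_G})$ from $\theta$. So the risk is $O(\sqrt k)$.

### D.3 The upper bounds in case (ii)

The exponent $1/5$ below is the one familiar from Laplace deconvolution [19].

Let $M=(1-p)G+pK$. We treat two cases together: the geometric users alone, with $p=0$, and all users, with $p=O(k^{-3})$ the fraction applying $k$-RR. In both, $n\asymp k^4$. It suffices to bound the risk of IBU for $M$. The second case is [IBU]$_M$, and [IBU]$_R$ differs from the first by $O(k^{-2})$ in EMD.

With $\pi_z$ as in (1),
$$M_{xz}/\pi_z=1-\lambda|x-z|+O(k^{-2})+O(k^{-1})\mathbf 1\{x=z\}.$$
So Lemma 3 applies with $\rho=O(1/k)$. In the interior, $\sqrt{n\pi_z}$ is a constant $\beta\asymp k$, and
$$(\Lambda e_x)_z=\beta-\beta\lambda|x-z|+E_{xz},\qquad \sum_{\text{interior}}E_{xz}^2\le C.\tag{12}$$

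Let $\ell=\lceil k^{4/5}\rceil$, and partition the interior into intervals of between $\ell$ and $2\ell$ points. Let $\Pi$ be the orthogonal projection onto the vectors that are affine on each interval and arbitrary at the ends. Its rank is $O(k^{1/5})$.

The function $|x-\cdot|$ is affine on all intervals but at most one. By (12), the vector $y_x=\Lambda e_x-\Pi\Lambda e_x$ therefore has norm $O(1+\ell^{3/2}/k)=O(k^{1/5})$. Let $v$ be the estimation error. Applying (5) with $w=-v$, and using $|v|_1\le2$, we obtain
$$|\Lambda v|^2\le\big(|\Pi\xi|+4\rho|\xi|\big)|\Lambda v|+2\max_x|\langle\xi,y_x\rangle|.$$
By (4), $\mathbf E|\Pi\xi|^2\le Ck^{1/5}$ and $\rho^2\,\mathbf E|\xi|^2\le C$. For a unit vector $y$, the variable $\langle\xi,y\rangle$ has variance at most $2$ and is a sum of independent centered terms of size $O(1/k)$. Bernstein's inequality and a union bound over $x$ then give
$$\mathbf E|\Lambda v|^2\le Ck^{1/5}\sqrt{\log k}.\tag{13}$$

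Finally we pass to the EMD. Put $f(z)=\sum_xv_x|x-z|$ and $V(z)=\sum_{x\le z}v_x$. Then $\|v\|=\sum_{z=0}^{k-2}|V(z)|$ and $f(z+1)-f(z)=2V(z)$.

Let $J$ be an interval of the partition and $z\in J$. On $J$, the function $f$ differs from an affine function of slope $2V(z)$ by at most $4\ell\sum_{x\in J}|v_x|$. That affine function has $\ell_1$ norm at least $c\ell^2|V(z)|$ on $J$. Hence
$$|V(z)|\le C\sum_{x\in J}\big(|v_x|+\ell^{-2}|f(x)|\big).$$
Sum over $z$, and use $|V(0)|\le1$, Cauchy–Schwarz and (12). This gives
$$\|v\|\le C\ell+\frac C\ell\sum_{\text{interior}}|f(z)|\le C\ell+\frac{Ck^{3/2}}\ell\big(1+|\Lambda v|\big).$$
By (13), the expectation is at most $Ck^{4/5}(\log k)^{1/4}$, uniformly in $\theta$. $\square$
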